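# The Broadband Kernel Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasilinear summation methods for isotropic kernels require a kernel that does not oscillate, a kernel with a single frequency, or data that fill a volume. For a general kernel with wavenumbers up to $\kappa$, and $N$ points on a $k$-dimensional subset of $\mathbb R^d$, existing methods need about $N+\kappa^{\min(k+1,d)}$ operations. We give a deterministic algorithm that needs $\tilde O(N+\kappa^{k+1/3})$ operations on any $C^{1,1}$ manifold, in any fixed ambient dimension. For data sampled at the wavelength, this lowers the cost from $N^2$ to $N^{4/3}$ on curves and from $N^{3/2}$ to $N^{7/6}$ on surfaces. The exponent is $k+1/(2+\alpha)$ on $C^{1,\alpha}$ manifolds and $k+1/2$ with no smoothness at all. For integers $k<d$, we prove without complexity assumptions that each of these exponents is optimal among numerically stable bilinear algorithms. The cube root is necessary even for two flat plates.

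## 1 Introduction

Kernel regression, Gaussian processes and integral equation solvers all rely on products of a kernel matrix with a vector. The Fast Multipole Method (Greengard and Rokhlin, 1987) computes such products quickly for particular kernels. The Fast Kernel Transform (FKT) of Ryan et al. (2021) does so for any analytic isotropic kernel that the user supplies, through an expansion of order $p$ with $\binom{p+d}{d}$ terms.

This generality is expensive when the kernel has fine structure. A kernel that varies on the scale $1/\kappa$ requires $p\gtrsim\kappa$, and hence about $\kappa^d$ terms. Ryan et al. suggest two extensions. One is a directional version of the FKT for oscillatory kernels. The other is a version whose cost depends on the intrinsic dimension $k$ of the data rather than on $d$.

For a single frequency, directional and butterfly methods achieve both, with cost $\tilde O(N+\kappa^k)$. A general kernel, however, contains about $\kappa$ independent frequencies, and treating them in turn costs $\kappa^{k+1}$. On a curve sampled at the wavelength, this is no better than the dense product. We determine how much of the extra factor $\kappa$ a stable bilinear method must pay.

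**Contribution.** We introduce the Broadband Kernel Transform (BKT), which reduces the extra factor to $\kappa^{1/3}$ on smooth manifolds and to at most $\kappa^{1/2}$ on arbitrary $k$-dimensional data (Theorem 3.1). It uses only the points and samples of the kernel. The main step shows that, on a smooth manifold, a band of $\kappa^{2/3}$ frequencies costs no more than one frequency, up to logarithms.

We prove matching lower bounds for stable bilinear algorithms (Theorem 4.1). Within that class, a quasilinear directional FKT for all kernels does not exist. For pairs of analytic curves, we give a differential criterion that decides whether the factor $\kappa^{1/3}$ is needed (Theorem 4.2).

## 2 Prior Work

**Adaptive Methods.** Recent general-purpose methods include kernel splitting (Jiang and Greengard, 2025) and automatically generated translation operators (Fernando et al., 2026). Altschuler and Parrilo (2023) reduce the rank of kernel expansions on algebraic varieties. These works concern kernels that oscillate little across a box.

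Directional methods (Brandt, 1991; Engquist and Ying, 2007) and butterfly methods (Michielssen and Boag, 1996; Candès et al., 2009; Ying, 2009) handle one oscillatory phase times a smooth amplitude. We use the butterfly as a subroutine. Time-domain plane wave methods (Ergin et al., 1998) handle broadband signals, but they work with the full history at each point, which consists of $\kappa^{k+1}$ numbers.

**Grid-Based Methods.** Nonuniform and precorrected FFTs accept general kernels (Potts et al., 2004; Goodwill and Melia, 2026). Their grid must resolve the kernel throughout the ambient space, so it has $\kappa^d$ points. To our knowledge, $\kappa^{\min(k+1,d)}$ is the best previous bound for a general kernel.

Two ideas in our construction come from elsewhere. Hiary (2011) obtains a cube root for the zeta function by cutting a sum into blocks with quadratic phase. Our Lemma A.3 uses the chirp identity of Bluestein (1970), as in the fast evaluation of an ambiguity function along a line (Fish et al., 2013).

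**Lower Bounds.** Conditional hardness results for kernel sums (Alman et al., 2020; Saha et al., 2026) require a growing dimension. Our bounds apply already in the plane. They follow Miller (1975) in trading stability against complexity, and Dai and Lim (2023) in relating stability to tensor norms.

The estimate in Lemma B.3 is a variable-coefficient form of a trilinear inequality of Li (2013); see also Xiao (2017). Christ (2020) proved power decay for such forms under a web curvature condition. The exceptional case in Theorem 4.2 is the special form of Elekes and Rónyai (2000).

## 3 The Broadband Kernel Transform

Given targets $X$, sources $Y$ and weights $w$, we wish to compute
$$z_x=\sum_{y\in Y,\ y\ne x}K(|x-y|)\,w_y,\qquad x\in X. \tag{1}$$
We count exact arithmetic operations, including floor, square root and exponential. The parameters $d,k,\alpha$ and a constant $C_0\ge1$ are fixed, and implied constants may depend on them. The tolerance $\varepsilon$ lies in $(0,1/2]$. The notation $\tilde O$ hides powers of the logarithms of the problem parameters and of $1/\varepsilon$.

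### 3.1 Kernels and data

A kernel has *wavenumber* $\kappa\ge1$ if it is holomorphic for $0<|r|<2\sqrt d$, $|\arg r|<1/C_0$, and there satisfies
$$|K(r)|\le(1+1/|r|)^{C_0}\,e^{\kappa|\operatorname{Im}r|}.$$
Up to normalization, fixed Gaussian, Matérn and Cauchy kernels have $\kappa=1$. If $|g|\le1$ on $\mathbb R$ and $g$ has spectrum in $[-\kappa,\kappa]$, then $g(r)$ and $g(r)/r$ have wavenumber $\kappa$. In particular, the kernel may take arbitrary bounded values at $\Theta(\kappa)$ equally spaced distances.

Let $1\le k\le d$. We consider two conditions on a finite set.

- **(D)** For all $0<\sigma\le\delta$, its part in any ball of radius $\delta$ is covered by $C_0(\delta/\sigma)^k$ balls of radius $\sigma$.
- **(F)** For all $\sigma>0$, its part in any ball of radius $\sigma$ lies within $C_0\sigma^{1+\alpha}$ of an affine $k$-plane.

A set is *$(k,0)$-regular* if it satisfies (D), where $k$ need not be an integer. For integer $k$ and $0<\alpha\le1$, it is *$(k,\alpha)$-regular* if it satisfies both conditions. Subsets of a compact embedded $C^{1,\alpha}$ manifold are $(k,\alpha)$-regular, however unevenly they are distributed. Both conditions are preserved by taking subsets and by dilating by a factor at least one. Piecewise smooth surfaces can be treated one pair of pieces at a time.

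**Theorem 3.1.** *Let $X,Y\subset[0,1)^d$ be $(k,\alpha)$-regular sets of at most $N$ points, with all nonzero target–source distances at least $r_{\min}\in(0,1]$. For every kernel of wavenumber $\kappa$, the sums (1) can be computed to within $\varepsilon\|w\|_1$ using*
$$\tilde O\big(N+\kappa^{\,k+1/(2+\alpha)}\big)$$
*operations and $\tilde O(\kappa)$ evaluations of $K$. The hidden factors are polynomial in $\log(N\kappa/(\varepsilon r_{\min}))$. The algorithm is deterministic and needs no description of a manifold.*

### 3.2 Bilinear factorizations

The central case is $K(r)=\sum_{\omega\in\Omega}c_\omega e^{i\omega r^2}$. The output is then bilinear in $w$ and $c$, with coefficient tensor
$$T(x,y,\omega)=e^{i\omega|x-y|^2}.$$
An *$\varepsilon$-factorization with $R$ products* consists of three matrices $U,V,W$ such that, at every entry,
$$\Big|T(x,y,\omega)-\sum_{j=1}^R U(x,j)V(y,j)W(\omega,j)\Big|\le\varepsilon .$$
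It gives the algorithm $z\approx U\big((V^{\mathsf T}w)\circ(W^{\mathsf T}c)\big)$, where $\circ$ is the entrywise product. The error is at most $\varepsilon\|w\|_1\|c\|_1$. The *cost* is the number of operations needed to set up the three matrices implicitly and to apply them or their transposes.

The *amplification* of the factorization is
$$\Gamma=\max_{x,y,\omega}\ \sum_{j=1}^R|U(x,j)V(y,j)W(\omega,j)|^2. \tag{2}$$
To interpret it, give each product an independent relative error of mean zero and variance $\eta^2$. For one unit source and one unit frequency, the worst output variance is then $\eta^2\Gamma$. We call a factorization *stable* if $\Gamma=\tilde O(1)$.

The dense product and the method that treats each frequency separately have $\Gamma=1$. Convolution by FFT has $\Gamma=O(1)$ by Parseval's identity.

**Theorem 3.2.** *Let $X,Y$ be $(k,\alpha)$-regular sets of at most $N$ points in a ball of radius $O(1)$. Let $p\ge1$, and let $\Omega\subset[-p,p]$ have $O(p)$ elements. Then $T$ has a stable $\varepsilon$-factorization with $\tilde O(p^{k+1/(2+\alpha)})$ products and cost $\tilde O(N+p^{k+1/(2+\alpha)})$.*

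We will use three elementary rules.

**(R1) Composition.** Multiply $U$, $V$ or $W$ on the left by a matrix whose rows have $\ell^1$ norm at most $\Lambda$. This factorizes the correspondingly transformed tensor. By the triangle inequality, the error and $\sqrt\Gamma$ grow by a factor at most $\Lambda$.

**(R2) Addition.** Concatenating factorizations gives a factorization of the sum. At each entry, the errors add and the sums in (2) add.

**(R3) Interpolation.** Let $\Psi$ be a real polynomial of bounded degree that varies by $O(1)$ on a box in $\mathbb R^D$. Tensor Chebyshev interpolation with $L$ nodes per axis reproduces $e^{i\Psi}$ with error $O(2^{-L})$. The Lagrange polynomials $\ell_{\tilde x}$ satisfy $\sum_{\tilde x}|\ell_{\tilde x}|\le L^D$ (Trefethen, 2013, Chapters 8 and 15). We extend each $\ell_{\tilde x}$ by zero outside its box.

### 3.3 Tree decomposition

*Proof of Theorem 3.1 from Theorem 3.2.* For each dyadic $\delta\le1/4$, consider the pairs of dyadic cubes of side $\delta$ that do not touch, but whose parents touch or coincide. Every pair of distinct points belongs to exactly one such pair of cubes, and then $1\le|x-y|^2/\delta^2\le16d$. Each cube occurs in $O(1)$ pairs, and $O(\log(2/r_{\min}))$ levels suffice. We keep only pairs that contain both a target and a source.

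On a fixed complex neighborhood of $[1,16d]$, the function $u\mapsto K(\delta\sqrt u)$ is bounded by $\delta^{-O(1)}e^{\kappa\delta|\operatorname{Im}u|}$. Lemma A.2 replaces it on this interval by a trigonometric sum with $O(p)$ frequencies in $[-p,p]$, where $p=\tilde O(1+\kappa\delta)$. This takes $O(p)$ samples of $K$, and the coefficients have $\ell^1$ norm at most $p\,\delta^{-O(1)}$.

Translate each pair of cubes to the origin, dilate it by $1/\delta$, and apply Theorem 3.2 with a polynomially smaller tolerance. Put $\theta=1/(2+\alpha)$. A level with $\kappa\delta\le1$ costs $\tilde O(N)$. Any other level has $O(\delta^{-k})$ pairs by (D), and so costs
$$\tilde O\big(N+\delta^{-k}(\kappa\delta)^{k+\theta}\big)\le\tilde O(N+\kappa^{k+\theta}).\qquad\square$$

### 3.4 The block expansion

We now construct the factorization of Theorem 3.2. Enlarge $p$ to a power of two. Let $\rho$ be the smallest power of two with $\rho\ge p^{-1/(2+\alpha)}$, and set
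$$h=\frac1{p\rho},\qquad q=\frac\rho h=p\rho^2 .$$
Then $q\ge1$, $p\rho^3\le8$ and $\rho^{1+\alpha}\le8h$. For $\alpha=1$ the scales are $\rho\approx p^{-1/3}$, $h\approx p^{-2/3}$ and $q\approx p^{1/3}$.

Partition space into dyadic *boxes* of side $\rho$, and partition $[-p,p]$ into *bands* of length $p\rho$. A *block* $(A,B,J)$ consists of a box containing a target $x_A$, a box containing a source $y_B$, and a band with midpoint $\omega_J$. There are $O(\rho^{-2k-1})$ blocks. Let $u_{AB}$ be the multiple of $\rho$ nearest to $|x_A-y_B|^2$, and define
$$\Psi=\omega|x-y|^2-\omega_J|x-y_B|^2-\omega_J|x_A-y|^2-\omega u_{AB}.$$
On the block,
$$\nabla_x\Psi=2(\omega-\omega_J)(x-y)+2\omega_J(y_B-y)=O(1/h).$$
Similarly $\nabla_y\Psi=O(1/h)$, and $\partial_\omega\Psi=|x-y|^2-u_{AB}=O(\rho)$.

Divide each box into *cells* of side $h$, keeping those that contain data. Divide each band into cells of length $1/\rho$. Place Chebyshev nodes in every cell. By (D), a box has $\tilde O(q^k)$ nodes, and a band has $\tilde O(q)$. Rule (R3) gives, on the block,
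$$T(x,y,\omega)\approx\sum_{\tilde x,\tilde y,\tilde\omega}
\Big[\ell_{\tilde x}(x)e^{i\omega_J|x-y_B|^2}\Big]
\Big[\ell_{\tilde y}(y)e^{i\omega_J|x_A-y|^2}\Big]
\Big[\ell_{\tilde\omega}(\omega)e^{i\omega u_{AB}}\Big]
e^{i\Psi(\tilde x,\tilde y,\tilde\omega)}. \tag{3}$$

Condition (F) will let us replace $\Psi$ at the nodes by a quadratic form in $2k+1$ variables. The next lemma shows that the resulting tensor can be applied in quasilinear time, with no nondegeneracy assumption.

**Lemma 3.3.** *Let $q\ge1$, and let $g,g'\in\mathbb R^k$ and $M\in\mathbb R^{k\times k}$ have norm $O(1)$. Let $s,t\in\mathbb R^k$ each range over $\tilde O(q^k)$ points, and let $\nu\in\mathbb R$ range over $\tilde O(q)$ points, all of norm $O(1)$. Then*
$$\exp\!\big(iq\,[\nu(g\cdot s+g'\cdot t)+s^{\mathsf T}Mt]\big)$$
*has a stable $\varepsilon$-factorization whose cost and number of products are $\tilde O(q^k)$.*

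The proof is in Section A.3.

**Algorithm 1: BKT for one pair of cubes**

1. For all $(A,J)$ at once, move the weights to the nodes $\tilde y$ with the second bracket of (3).
2. For each possible value of $u_{AB}$, move the coefficients $c$ to the nodes $\tilde\omega$ with the third bracket.
3. In each block, apply the node tensor $e^{i\Psi}$, using Lemma 3.3 if $\alpha>0$.
4. For all $(B,J)$ at once, return from the nodes $\tilde x$ to the targets with the first bracket.

## 4 Analysis

### 4.1 Error and computational complexity

*Proof of Theorem 3.2.* We show that each step costs $\tilde O(N+p^k/\rho)$.

*Steps 1 and 4.* Fix a source cell $Q$ with center $y_Q$, and one of its $\tilde O(1)$ nodes $\tilde y$. For all $(A,J)$ we need
$$\sum_{y\in Y\cap Q}w_y\,\ell_{\tilde y}(y)\,e^{i\omega_J|x_A-y|^2}.$$
Writing $y=y_Q+h\eta$, we have
$$\omega_J|x_A-y|^2=\omega_J|x_A-y_Q|^2+\frac1\rho\Big[\frac{\omega_J}p\big(2(y_Q-x_A),\,1\big)\Big]\cdot\big(\eta,\,h|\eta|^2\big).$$
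This is a Fourier sum in $\mathbb R^{d+1}$ with frequency parameter $1/\rho$.

The vectors $(\eta,h|\eta|^2)$ are covered by $O(\sigma^{-k})$ balls of radius $\sigma\le1$. The $O(\rho^{-k-1})$ vectors in square brackets lie in a Lipschitz image of $[-1,1]\times X$, so they are covered by $O(\sigma^{-k-1})$ such balls. Lemma A.1 therefore computes all these sums in $\tilde O(|Y\cap Q|+\rho^{-k-1})$ operations. There are $O(h^{-k})$ cells, and $h^{-k}\rho^{-k-1}=p^k/\rho$. Step 4 is the transpose of the same computation for $X$.

*Step 2.* There are $O(1/\rho)$ values of $u_{AB}$, and each costs $\tilde O(p)$.

*Step 3.* If $\alpha=0$, then $q\le4$, and we use one product for each triple of nodes.

Suppose $\alpha>0$. By (F), the targets in $A$ lie within $O(h)$ of a $k$-plane through $x_A$, and so do the nodes of $A$. Section A.4 finds such a plane in linear time. Let $E$ and $F$ be $d\times k$ orthonormal frames for the planes of $A$ and $B$. At the nodes, write
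$$\xi=\tilde x-x_A=\rho Es+hs^\perp,\qquad \eta=\tilde y-y_B=\rho Ft+ht^\perp,\qquad\tilde\omega=\omega_J+p\rho\,\nu,$$
where $s,t,s^\perp,t^\perp,\nu$ are all $O(1)$. With $\Delta=x_A-y_B$, expanding the squares gives
$$\Psi=\Psi_0(\tilde\omega)+2p\rho\,\nu\,\Delta\cdot(\xi-\eta)+p\rho\,\nu\,|\xi-\eta|^2-2\omega_J\,\xi\cdot\eta,$$
where $\Psi_0$ does not depend on $\tilde x$ or $\tilde y$. Since $p\rho h=1$, this equals
$$\Psi_0(\tilde\omega)+q\Big[2\nu\,\Delta\cdot(Es-Ft)-\frac{2\omega_J}{p}\,s^{\mathsf T}E^{\mathsf T}Ft\Big]+\Theta,$$
where
$$\begin{aligned}\Theta={}&2\nu\,\Delta\cdot(s^\perp-t^\perp)+p\rho^3\nu\,\big|Es-Ft+(s^\perp-t^\perp)/q\big|^2\\&-\frac{2\omega_J}p\big(Es\cdot t^\perp+s^\perp\cdot Ft+s^\perp\cdot t^\perp/q\big).\end{aligned}$$

Because $p\rho^3\le8$, the remainder $\Theta$ is a cubic polynomial with bounded coefficients in bounded variables. Truncating the exponential series writes $e^{i\Theta}$, to the required accuracy, as a sum of $\tilde O(1)$ monomials whose maxima sum to $O(1)$. Each monomial is a product of a function of $\tilde x$, a function of $\tilde y$ and a function of $\tilde\omega$.

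Lemma 3.3, (R1) and (R2) now give a stable factorization of the node tensor with cost $\tilde O(q^k)$. Over all blocks, the cost and the number of products are
$$\tilde O(\rho^{-2k-1}q^k)=\tilde O(p^k/\rho).$$

*Error and amplification.* Each entry $(x,y,\omega)$ lies in one block, and the brackets in (3) have absolute row sums $\tilde O(1)$. Thus (R1) and (R2) give $\Gamma=\tilde O(1)$.

Carry out every approximation with tolerance $\varepsilon'=(\varepsilon/Np)^C$. Each of $U,V,W$ is a product of boundedly many matrices, whose sizes and entries are polynomial in $N$, $p$ and $\log(1/\varepsilon')$. Applying some of them through Lemma A.1 perturbs $U,V,W$ by $\varepsilon'$ times another such polynomial. For a large constant $C$, the total error is at most $\varepsilon$, and $\Gamma$ remains $\tilde O(1)$. $\square$

### 4.2 Optimality

The following bounds count only the products. All linear operations on the weights, the kernel and the output are free. Throughout this subsection, $p$ is a large integer and $\Omega=\mathbb Z\cap[p/2,p]$.

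**Theorem 4.1.** *Let $1\le k<d$ be integers.*

*(a) For each $\alpha\in[0,1]$, there are $(k,\alpha)$-regular sets $X,Y$ of $\Theta(p^k)$ points in a fixed ball, with $C_0$ independent of $p$, such that every $\frac12$-factorization of $T$ satisfies*
$$R\,\Gamma\gtrsim p^{\,k+1/(2+\alpha)}/\log^6p .$$

*(b) There are two fixed flat $k$-dimensional rectangles, carrying grids $X,Y$ of $\Theta(p^k)$ points, such that every $\frac12$-factorization of $T$ satisfies*
$$R\,\Gamma\gtrsim p^{\,k+1/3}.$$

After rescaling to the unit cube, the kernels $e^{i\omega r^2}$ with $\omega\in\Omega$ have wavenumber $O(p)$. The theorem therefore applies to every algorithm that is bilinear in the kernel and the weights and handles all kernels of that wavenumber.

For curves, we can say exactly when the cube root occurs.

**Theorem 4.2.** *Let $x(s)$ and $y(t)$ be compact analytic arcs in $\mathbb R^d$. Put $\varphi(s,t)=|x(s)-y(t)|^2$, assume that $\varphi_s\varphi_t$ never vanishes, and let*
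$$\mathcal B=\partial_s\partial_t\log|\varphi_t/\varphi_s|.$$
*If $\mathcal B\equiv0$, then for all finite sets on the arcs, $T$ has a stable factorization with $\tilde O(p)$ products. Otherwise, there are sets of $\Theta(p)$ points on the arcs for which every $\frac12$-factorization has $R\,\Gamma\gtrsim p^{4/3}$, matching Theorem 3.2.*

Up to a nonzero factor, $\mathcal B$ is the Blaschke curvature of the web formed by the level curves of $s$, $t$ and $\varphi$. It vanishes for parallel lines, perpendicular lines and concentric circles. Both theorems are proved in Appendix B.

### 4.3 Limitations

The ambient dimension leaves the exponent of $\kappa$, but it remains in the logarithmic factors. These factors are large, and the BKT offers no gain when $\kappa\lesssim\log(1/\varepsilon)$. We have not implemented it. The amplification $\Gamma$ measures noise in the products and is not a complete floating-point analysis.

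The lower bounds do not cover algorithms that depend nonlinearly on the kernel. They also allow faster algorithms with polynomially large $\Gamma$, in the manner of Strassen's matrix multiplication. Such amplification costs only $O(\log p)$ extra digits, so we claim no lower bound on bit complexity.

## 5 Applications

### 5.1 Pulses and Gaussian processes

A pulse $g$ emitted with amplitudes $w_y$ produces, at time $\tau$, the field (1) with $K(r)=g(\tau-r)/r$. Theorem 3.1 evaluates this field for every bounded band-limited pulse. It also applies to every isotropic covariance function whose spectral measure is supported in $|\xi|\le\kappa$. The table gives the costs for $N\approx\kappa^k$, without logarithms.

| Data | Dense | Grid FFT | One fast sum per frequency | BKT |
|---|---|---|---|---|
| Smooth curve in $\mathbb R^2$ | $N^2$ | $N^2$ | $N^2$ | $N^{4/3}$ |
| Smooth curve in $\mathbb R^3$ | $N^2$ | $N^3$ | $N^2$ | $N^{4/3}$ |
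| Smooth surface in $\mathbb R^3$ | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $N^{7/6}$ |
| Lipschitz surface in $\mathbb R^3$ | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $N^{5/4}$ |

### 5.2 Frequency sweeps

The kernel variable can also serve as the output. This gives the coupling between two radiating bodies, or the Debye scattering curve of one body, at all frequencies together.

**Corollary 5.1.** *Let $X,Y$ be as in Theorem 3.1, and let $\kappa_1,\dots,\kappa_M\in[-\kappa,\kappa]$. The $M$ numbers*
$$\sum_{x\ne y}a_xw_y\,\frac{e^{i\kappa_m|x-y|}}{|x-y|}$$
*can be computed to within $\varepsilon\|a\|_1\|w\|_1$ in $\tilde O(N+M+\kappa^{k+1/(2+\alpha)})$ operations.*

*Proof.* The computed value of $a^{\mathsf T}z$ has the form $\sum_l\mu_lK(r_l)$, where the $\tilde O(\kappa)$ sample points $r_l$ and the coefficients $\mu_l$ do not depend on $K$. To find $\mu$, form $W\big((U^{\mathsf T}a)\circ(V^{\mathsf T}w)\big)$ for each pair of cubes and apply the transpose of the map in Lemma A.2. Then Lemma A.1 in one dimension evaluates $\sum_l(\mu_l/r_l)e^{i\kappa_mr_l}$ for all $m$. $\square$

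## 6 Discussion and broader impacts

On data of integer dimension $k<d$, the worst-case price of admitting every isotropic kernel in a stable bilinear method is a factor $\kappa^{1/(2+\alpha)}$, up to logarithms. Smoothness of the data lowers this price until the curvature is bounded, and further smoothness does not help.

It remains open whether fast matrix multiplication can lower the exponent by giving up stability, and whether the logarithmic factors can be made practical. The results are theoretical, and their practical effect will depend on implementations in wave simulation and spatial statistics.

## A Technical Details

We first record two standard tools in the form we need, and then prove Lemma 3.3.

### A.1 Sparse Fourier sums

The following is the butterfly algorithm of Ying (2009), stated in terms of covering numbers.

**Lemma A.1.** *Let $S,S'\subset\mathbb R^D$ be finite sets of points of norm $O(1)$. Suppose each is covered by $O(\sigma^{-m})$ balls of radius $\sigma$, for every $\sigma\le1$. For $n\ge1$, there is a matrix entrywise within $\varepsilon$ of $(e^{inx\cdot y})_{x\in S',\,y\in S}$ that can be applied, as can its transpose, in $\tilde O(|S|+|S'|+n^m)$ operations. The hypothesis always holds with $m=D$.*

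*Proof.* Rescale so that $n$ is a power of two. For $\sigma=1/n,2/n,\dots,1$, pair each occupied dyadic source cube $Q$ of side $\sigma$ with each occupied dyadic target cube $Q'$ of side $1/(n\sigma)$. There are $O(n^m)$ pairs at each level.

Let $x'$ be the center of $Q'$. A weight $a$ at $y\in Q$ can be replaced by the weights $a\,\ell_{\tilde y}(y)e^{inx'\cdot(y-\tilde y)}$ at the nodes of $Q$. By (R3), applied to the phase $n(x-x')\cdot y$, this changes the sum at any $x\in Q'$ by $O(2^{-L}|a|)$.

At the first level, apply this replacement to the original sources. At each later level, apply it to the weights stored for the children of $Q$ paired with the parent of $Q'$. At the last level there are $O(1)$ source cubes, and we evaluate directly at the targets.

For a fixed target, each level multiplies the total $\ell^1$ weight by at most $L^D$. The error per unit input weight is thus $O\big(2^{-L}L^{D(1+\log_2n)}\log 2n\big)$, which is at most $\varepsilon$ for $L=C\log^2(2n/\varepsilon)$. Transposing the steps and reversing their order applies the transpose. $\square$

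### A.2 Trigonometric interpolation

**Lemma A.2.** *Fix a compact interval $I$ and a number $a>0$. Let $G$ be holomorphic within distance $2a$ of $I$, with $|G(u)|\le e^{n|\operatorname{Im}u|}$. Then on $I$, the function $G$ is within $\varepsilon$ of a sum*
$$\sum_{|l|\le n'}\hat G(l)e^{i\lambda lu},\qquad n'=\tilde O(n+1),\qquad\sum_l|\hat G(l)|^2\le1,$$
*where $\lambda$ depends only on $I$ and $a$. The coefficients are the discrete Fourier transform of $2n'+1$ real samples of $\chi G$. The cutoff $\chi$ and the sample points do not depend on $G$.*

*Proof.* Let $m=\lceil C\log((n+2)/\varepsilon)\rceil$. Convolve the indicator of $I+[-a/2,a/2]$ with $m$ centered uniform densities of width $a/m$, and call the result $\chi$. Then $0\le\chi\le1$, $\chi=1$ on $I$, and $\chi$ is supported in $I'=I+[-a,a]$. Moreover $|\chi^{(j)}|\le(2m/a)^j$ for $j\le m$.

Cauchy's estimate on circles of radius $aj/(j+n)$ gives $|G^{(j)}|\le(C(n+j))^j$ on $I'$. Hence the $l$th Fourier coefficient of $\chi G$ on $I'$ is at most $(C'(n+m)/|l|)^m$.

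For $n'=\lceil2C'(n+m)\rceil$, the coefficients with $|l|>n'$ have absolute sum $O(n'2^{-m})\le\varepsilon/2$. The error of trigonometric interpolation is at most twice this sum. The bound on $\sum|\hat G(l)|^2$ is the discrete Parseval identity. $\square$

### A.3 Quadratic phases

**Lemma A.3.** *Let $a,b,c$ range over finite sets of reals of size $O(1)$, with $m$ points in total. Let $|\lambda_1|,|\lambda_2|,|\lambda_3|\le n$, where $n\ge1$. Then*
$$H(a,b,c)=e^{i(\lambda_1bc+\lambda_2ca+\lambda_3ab)}$$
*has an $\varepsilon$-factorization with $\tilde O(n)$ products, cost $\tilde O(m+n)$ and $\Gamma=O(1)$.*

*Proof.* The statement is symmetric in the three variables, so assume $|\lambda_3|\le|\lambda_1|\le|\lambda_2|$. Put $\theta=\lambda_1/\lambda_2$ and $\beta=\lambda_3/(2\theta)$, taking $\theta=\beta=0$ if $\lambda_1=0$. The ordering ensures that $|\theta|\le1$ and $|\beta|\le n/2$. Completing the square gives
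$$H=e^{-i\beta a^2}\,e^{-i\beta\theta^2b^2}\,G_c(a+\theta b),\qquad G_c(u)=e^{i(\lambda_2cu+\beta u^2)}.$$
On a bounded complex set, $|G_c(u)|\le e^{O(n)|\operatorname{Im}u|}$. Lemma A.2 therefore gives
$$H\approx\sum_l\big[e^{-i\beta a^2+i\lambda la}\big]\big[e^{-i\beta\theta^2b^2+i\lambda l\theta b}\big]\hat G_c(l),\qquad\sum_l|\hat G_c(l)|^2\le1.$$
The first two factors are diagonal scalings of one-dimensional Fourier matrices. The third is such a matrix followed by a diagonal scaling and an FFT. Lemma A.1 gives the cost. $\square$

*Proof of Lemma 3.3.* For $k=1$ this is Lemma A.3, so let $k\ge2$. Rotate the $t$ coordinates so that $g'=(\gamma',0,\dots,0)$. The last $k-1$ columns of $M$ have a common unit normal in $\mathbb R^k$, which we take as the first $s$ axis. The first row of $M$ is then $(\mu,0,\dots,0)$.

Write $s=(s_1,s')$ and $g=(\gamma,g'')$, and let $M'$ consist of the other rows of $M$. The tensor becomes
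$$e^{iq\,s'\cdot(\nu g''+M't)}\,H(s_1,t_1,\nu),\qquad H=e^{iq(\gamma\nu s_1+\gamma'\nu t_1+\mu s_1t_1)}.$$
Using (R3) on cells of side $1/q$, interpolate the first factor in $s'$ and the second in $t_1$. There are $\tilde O(q^{k-1})$ nodes $\sigma$ for $s'$ and $\tilde O(q)$ nodes $\tau$ for $t_1$. The result is
$$\sum_\sigma\ell_\sigma(s')\,e^{iq\nu\,\sigma\cdot g''}\sum_\tau\Big[\ell_\tau(t_1)\,e^{iq\,\sigma\cdot M't}\Big]H(s_1,\tau,\nu). \tag{4}$$

For fixed $\tau$, the bracket is a scaled Fourier matrix in $\mathbb R^{k-1}$, between the nodes $\sigma$ and the points $M't$ for which $t_1$ lies in the cell of $\tau$. By Lemma A.1, its cost is $\tilde O(q^{k-1})$ plus $\tilde O(1)$ per point. The total over $\tau$ is $\tilde O(q^k)$.

For fixed $\sigma$, factorize $H$ by Lemma A.3, using only those $s$ for which $s'$ lies in the cell of $\sigma$. This takes $\tilde O(q)$ products, and costs $\tilde O(q)$ plus $\tilde O(1)$ per point. The total over $\sigma$ is again $\tilde O(q^k)$.

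Finally, only $\tilde O(1)$ pairs $(\sigma,\tau)$ contribute to any entry of (4). Stability follows from (R1) and (R2). $\square$

### A.4 Finding the planes

The vectors $x-x_A$, for $x\in X\cap A$, lie within $O(h)$ of a $k$-dimensional subspace. Run Gram–Schmidt on them, always choosing the vector with the largest residual. Let $r_1\ge\dots\ge r_{k+1}$ be the first $k+1$ residual norms, and suppose $r_{k+1}>0$.

The triangular factor of the chosen vectors is $\operatorname{diag}(r_i)$ times a unit triangular matrix with entries bounded by one. Its smallest singular value is therefore at least $c_kr_{k+1}$. That singular value is also $O(h)$, so $r_{k+1}=O(h)$. The first $k$ vectors thus span a suitable plane. If the process stops earlier, complete the frame arbitrarily.

## B Proofs of the Lower Bounds

Let $\|T\|$ be the maximum of $\big|\sum T(x,y,\omega)a_xb_yc_\omega\big|$ over vectors $a,b,c$ of unit $\ell^2$ norm. As in Section 4.2, $\Omega=\mathbb Z\cap[p/2,p]$.

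### B.1 Reduction to a norm estimate for curves

**Lemma B.1.** *Every $\frac12$-factorization satisfies $R\,\Gamma\ge|X||Y||\Omega|/(4\|T\|^2)$.*

*Proof.* Put $S=|X||Y||\Omega|$, and let $\tilde T$ be the approximating tensor. The entries of $T$ have modulus one, so $\operatorname{Re}\sum\overline T\,\tilde T\ge S/2$. Writing $U_j,V_j,W_j$ for the columns, we obtain
$$\frac S2\le\|T\|\sum_j\|U_j\|\|V_j\|\|W_j\|\le\|T\|\Big(R\sum_j\|U_j\|^2\|V_j\|^2\|W_j\|^2\Big)^{1/2}\le\|T\|(R\,\Gamma S)^{1/2}.\quad\square$$

**Lemma B.2.** *Replacing $X$ and $Y$ by their products with $\{1/p,2/p,\dots,1\}$ multiplies the bound of Lemma B.1 by at least a constant times $p$.*

*Proof.* The new tensor is $T(x,y,\omega)g_\omega(l-l')$, where $g_\omega(l)=e^{i\omega l^2/p^2}$ for $|l|<p$ and $g_\omega(l)=0$ otherwise. Van der Corput's second derivative test shows that $\hat g_\omega(\theta)=\sum_lg_\omega(l)e^{-il\theta}$ is $O(\sqrt p)$, uniformly in $\omega\in\Omega$ and $\theta$.

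By Fourier inversion, the new trilinear form is the average over $\theta\in[0,2\pi]$ of the old form, evaluated at the vectors
$$\sum_la_{x,l}e^{il\theta},\qquad\sum_{l'}b_{y,l'}e^{-il'\theta},\qquad c_\omega\hat g_\omega(\theta).$$
Cauchy–Schwarz and Parseval show that $\|T\|^2$ grows by a factor $O(p)$. The product $|X||Y|$ grows by $p^2$. $\square$

### B.2 Smooth curves

We use the standard estimate for generalized Radon transforms, in dual form (Stein, 1993, Chapter XI, §3).

> Let $f(t,v,u)$ be smooth and real, and let $\psi(t,v,u)$ be smooth with compact support. Suppose $f_tf_{vu}-f_vf_{tu}\ne0$ on that support. Then
> $$F\mapsto\int F(u,f(t,v,u))\,\psi(t,v,u)\,du$$
> is bounded from $H^{-1/2}(\mathbb R^2)$ to $L^2(\mathbb R^2)$. The bound depends only on the support, a lower bound for the determinant, and finitely many derivatives of $f$ and $\psi$.

**Lemma B.3.** *In the notation of Theorem 4.2, suppose $\varphi_s\varphi_t\mathcal B\ne0$ at an interior point. Let $I,I'$ be sufficiently small fixed intervals around its two coordinates. Let $X,Y$ be the points whose parameters are the left endpoints of the intervals $[j/p,(j+1)/p]$ contained in $I$ and $I'$ respectively. Then $\|T\|\lesssim p^{5/6}$.*

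*Proof.* We first show that, for $a\in L^2(I)$, $b\in L^2(I')$ and $c\in L^2([1/2,2])$,
$$\Big|\iiint e^{ip\nu\varphi(s,t)}a(s)b(t)c(\nu)\,ds\,dt\,d\nu\Big|\lesssim p^{-2/3}\|a\|\|b\|\|c\|. \tag{5}$$
Put $G(u)=\int c(\nu)e^{ip\nu u}d\nu$, so that $\|G\|^2=(2\pi/p)\|c\|^2$. Let $\chi\ge0$ be a smooth cutoff equal to one on $I$ and supported near $I$. By Cauchy–Schwarz in $s$, it suffices to prove
$$\iiint\chi(s)\,b(t)\overline{b(t')}\,G(\varphi(s,t))\overline{G(\varphi(s,t'))}\,ds\,dt\,dt'\lesssim p^{-1/3}\|b\|^2\|G\|^2. \tag{6}$$

Since $\varphi_s\ne0$, the integral in $s$ of $\chi$ times the two factors $G$ is $O(\|G\|^2)$. The region $|t-t'|\lesssim p^{-1/3}$ therefore satisfies (6). Split the rest smoothly into dyadic regions $|t-t'|\approx\delta$, where $p^{-1/3}\le\delta\lesssim|I'|$.

In one such region, substitute $t'=t+\delta v$ and $u=\varphi(s,t)$, with inverse $s=S(t,u)$. Then $|v|\approx1$ and $\varphi(s,t')=u+\delta f_\delta$, where
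$$f_\delta(t,v,u)=v\int_0^1\varphi_t\big(S(t,u),\,t+\theta\delta v\big)\,d\theta .$$
This function is smooth in $\delta$ down to $\delta=0$. There $f_0=vP$, with $P(t,u)=\varphi_t(S(t,u),t)$.

From $S_t=-\varphi_t/\varphi_s$ we get $\partial_t\log|P|=\varphi_{tt}/\varphi_t-\varphi_{st}/\varphi_s$. From $S_u=1/\varphi_s$ we then get $\partial_u\partial_t\log|P|=\mathcal B/\varphi_s$. The determinant for $f_0$ is therefore
$$v(P_tP_u-PP_{tu})=-vP^2\mathcal B/\varphi_s\ne0.$$
If the intervals are small, the Radon estimate applies uniformly to all the $f_\delta$.

The contribution of the region is
$$\delta\iint b(t)\overline{b(t+\delta v)}\,(\mathcal R_\delta F)(t,v)\,dt\,dv,\qquad F(u,u')=G(u)\overline{G(u+\delta u')},$$
where $\mathcal R_\delta$ is the Radon transform associated with $f_\delta$. The spectrum of $F$ in $u'$ lies at frequencies of modulus at least $p\delta/2$. Hence
$$\|F\|_{H^{-1/2}}\lesssim(p\delta)^{-1/2}\|F\|_2=(p\delta)^{-1/2}\delta^{-1/2}\|G\|^2.$$
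The function $b(t)\overline{b(t+\delta v)}$ has $L^2$ norm $\delta^{-1/2}\|b\|^2$. So the region contributes $O\big((p\delta)^{-1/2}\|b\|^2\|G\|^2\big)$. Summing over dyadic $\delta\ge p^{-1/3}$ proves (6), and hence (5).

To discretize, let $(s,t,\nu)$ be a grid point, with $\nu=\omega/p$, and let $(\sigma,\tau,\upsilon)\in[0,1]^3$. The ratio
$$e^{ip\nu\varphi(s,t)}\big/e^{ip(\nu+\upsilon/p)\,\varphi(s+\sigma/p,\ t+\tau/p)}$$
is smooth in all six variables, uniformly in $p$. Multiply it by a cutoff and expand in a Fourier series. This writes it as a sum of products of unimodular functions of $(s,\sigma)$, $(t,\tau)$ and $(\nu,\upsilon)$, with coefficients of absolute sum $O(1)$.

Averaging over $(\sigma,\tau,\upsilon)$ expresses the discrete form as $p^3$ times the corresponding combination of integrals (5). Each of the three functions in such an integral has $L^2$ norm $p^{-1/2}$ times the $\ell^2$ norm of the original vector. Thus $\|T\|\lesssim p^{3-3/2-2/3}=p^{5/6}$. $\square$

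*Proof of Theorem 4.2.* If $\mathcal B\not\equiv0$, Lemmas B.1 and B.3 give $R\,\Gamma\gtrsim p^3/p^{5/3}=p^{4/3}$.

If $\mathcal B\equiv0$, then $\varphi_t/\varphi_s=b'(t)/a'(s)$ for analytic functions $a,b$ with nonvanishing derivatives. In the coordinates $(a,b)$ we have $\partial_a\varphi=\partial_b\varphi$ on a rectangle, so $\varphi=H(a(s)+b(t))$ with $H$ analytic. Apply Lemma A.2 to $G_\omega=e^{i\omega H}$. It gives
$$T\approx\sum_le^{i\lambda la(s)}\,e^{i\lambda lb(t)}\,\hat G_\omega(l),$$
with $\tilde O(p)$ products and $\Gamma\le1$. $\square$

*Proof of Theorem 4.1(b).* Two lines meeting at $60^\circ$ have $\varphi=s^2+t^2-st$, and
$$\mathcal B=\frac2{(2t-s)^2}-\frac2{(2s-t)^2}.$$
Lemma B.3 applies near $(s,t)=(3,1)$. Using Lemma B.2 a total of $k-1$ times gives two rectangles in $\mathbb R^{k+1}\subset\mathbb R^d$ with $R\,\Gamma\gtrsim p^{4/3}p^{k-1}$. $\square$

### B.3 Rough curves

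We use the rank-one case of Liu (2011, Lemma 3.1); see also Aubrun (2009).

> Let $M_1,\dots,M_n$ be $p\times p$ complex matrices of operator norm at most one, with $2\le n\le p$. Let $Z=\sup_{b,c}\sum_i|b^{\mathsf T}M_ic|^2$, where $b,c$ range over unit vectors. For independent uniform signs $\epsilon_i$,
> $$\mathbb E\sup_{b,c}\Big|\sum_i\epsilon_i|b^{\mathsf T}M_ic|^2\Big|\lesssim Z^{1/2}\log^3p. \tag{7}$$

*Proof of Theorem 4.1(a).* We begin with $k=1$, in the plane. Take the sources $y_j=(j/p,0)$ for $1\le j\le p$. For $x$ in the square $\Sigma=[2,3]\times[1,2]$, define
$$M_x=p^{-1/2}\big(e^{i\omega|x-y_j|^2}\big)_{j,\omega},$$
padded with zero columns to be square. The numbers $|x-y_j|^2$ are $2/p$-separated in a bounded interval. The large sieve inequality therefore gives $\|M_x\|=O(1)$.

Next, the functions $x\mapsto e^{i\omega|x-y_j|^2}$ are almost orthogonal on $\Sigma$. The difference of two phases has gradient
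$$2\big((\omega-\omega')x_1-(\omega j-\omega'j')/p,\ \ (\omega-\omega')x_2\big).$$
Near $\Sigma$, its norm is comparable to $m=|\omega-\omega'|+|j-j'|$, because $x_2\ge1/2$ and $\omega\approx p$. The higher derivatives are $O(m)$. Three integrations by parts against a fixed smooth cutoff bound the inner product by $O((1+m)^{-3})$. Schur's test then gives, for unit vectors $b,c$,
$$\int_\Sigma|b^{\mathsf T}M_xc|^2\,dx\lesssim1/p. \tag{8}$$

Put $n=\lceil p^{1/(2+\alpha)}\rceil$, $\rho=1/n$ and $h=n/p$. For $1\le i\le n$, choose $x^{(i)}$ independently and uniformly in the rectangle
$$\big[2+(i-1)\rho,\ 2+(i-\tfrac34)\rho\big]\times[1,1+h].$$
The targets are the points $x^{(i)}+(l/p,0)$ for integers $0\le l\le p\rho/4$. There are $\Theta(p)$ of them.

The targets lie on horizontal segments separated by gaps of length at least $\rho/2$, at heights that differ by at most $h\lesssim\rho^{1+\alpha}$. Joining the segments smoothly gives a graph with slope $O(\rho^\alpha)$ and second derivative $O(\rho^{\alpha-1})$. Its $C^{1,\alpha}$ norm, or its Lipschitz norm when $\alpha=0$, is $O(1)$. So the targets are $(1,\alpha)$-regular with $C_0=O(1)$.

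Fix $l$, and let
$$Z_l=\sup_{b,c}\sum_{i=1}^n\big|b^{\mathsf T}M_{x^{(i)}+(l/p,0)}\,c\big|^2 .$$
The $n$ points in this sum are independent and uniform in disjoint rectangles of area $1/(4p)$ inside $\Sigma$. By (8), the expectation of the sum is $O(1)$ for each fixed $b,c$. Symmetrization, (7) and Jensen's inequality give
$$\mathbb EZ_l\lesssim1+(\mathbb EZ_l)^{1/2}\log^3p,$$
and so $\mathbb EZ_l\lesssim\log^6p$.

Since $\|T\|^2\le p\sum_lZ_l$, some choice of targets has $\|T\|^2\lesssim p^2\rho\log^6p$. Lemma B.1 now gives
$$R\,\Gamma\gtrsim\frac{p^3}{p^2\rho\log^6p}\ge\frac{p^{1+1/(2+\alpha)}}{\log^6p}.$$
For general $k$, apply Lemma B.2 a total of $k-1$ times. The resulting sets lie on $k$-dimensional graphs in $\mathbb R^{k+1}$ with the same smoothness bounds, so they are $(k,\alpha)$-regular. $\square$
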